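# The Exact Price of Laziness in Parameter-Free Fine Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

A lazy fine tuning method gives each task a starting point and revises that point only when the task is over. For $T$ tasks of $n$ datapoints, known parameter-free bounds charge a lazy method about $n\sqrt T$ for learning the conditioning function, against $\sqrt{nT}$ for an aggressive method that updates after every datapoint. We determine the true gap, including its leading constant.

Let $U$ be the norm of the conditioning function, let $\epsilon$ be the regret allowed against the zero predictor, and put $\Lambda=\log(U\sqrt{nT}/\epsilon)$. For $1\ll\Lambda\ll\min(n,T)$, the optimal regret is asymptotically $U\sqrt{2nT\Lambda}$ for aggressive methods and $U\sqrt{2nT}\,\Lambda$ for lazy ones. With $k$ nested levels of fine tuning and $N$ datapoints it is $U\sqrt{N(2\Lambda)^k/k!}$. An explicit method attains these values without knowing $U$. On a binary hierarchy, gradient descent with a constant step size is exactly optimal, so parameter-free learning is impossible. Finally, the two-level price disappears if one scalar, the initial wealth, is passed along with the starting point.

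# Chapter 1. Introduction

## 1.1 Motivation

Suppose a retailer keeps a shared model and fine tunes a copy of it for each new customer. Everything learned from earlier customers then reaches the new one through the starting point. Is a starting point enough? Two distinctions make the question precise.

**Aggressive vs Lazy.** An aggressive method changes the shared model after every datapoint. A lazy method freezes it during each task. Laziness is what lets the shared model be handed to an unseen task, so it is important to know what it costs.

**Starting Point vs Wealth.** A parameter-free learner has a position and also a wealth, its cumulative gain, which sets the size of its steps [12]. Lazy fine tuning passes on the position and resets the wealth. We show that this reset is the source of the price.

## 1.2 Related Work & Contributions

Denevi, Stamos and Pontil [5] introduced aggressive and lazy parameter-free fine tuning. Xia [16] extended both variants to the conditioning functions of [4]. Their bounds have transfer terms of order $\sqrt{nT\log(\cdot)}$ and $n\sqrt{T\log(\cdot)}$, respectively. We know of no better published bound for lazy parameter-free methods, and of no lower bound separating the variants. On bounded domains, Khodak, Balcan and Talwalkar [8] learn a step size along with the starting point. Their Theorem 3.2 gives total regret $\tilde O(\sqrt n\,T^{3/4})$ when the task optima coincide.

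For one task, the optimal trade-off is known [10, 11, 15], including the constant $\sqrt2$ [17]. This is the case $k=1$ below. We use the potential and duality viewpoint of [1, 7, 10, 17], and we add the predictions of several learners as in [2, 5].

The closest results in probability concern martingales whose increments satisfy only unconditional tail bounds. Lesigne and Volný [9] and Fan, Grama and Liu [6] showed that such martingales can have heavier tails than their increments. They found the right powers, with unmatched constants. The example in [6], one random scale times independent signs, is the one-stage case of our lower-bound construction. Our Lemma 3.1 extends Rio's martingale moment inequality [14] to a pathwise inequality for more general functions.

Our contributions are the following.

1. A lazy method for heterogeneous tasks, with an explicit regret bound at every depth (Theorem 3.3).
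2. A lower bound with the same leading constant at every fixed depth (Theorem 4.1), and the two-level rate for all $n$ and $T$ (Proposition 4.2).
3. The exact optimal regret on binary hierarchies (Theorem 4.3).
4. A two-level method that also transfers wealth and recovers the aggressive optimum (Theorem 5.1).

## 1.3 Outline

Chapter 2 defines lazy methods. Chapter 3 constructs ours, and Chapter 4 proves that it is optimal. Chapter 5 treats wealth transfer and the statistical setting. Chapter 6 concludes. Complete proofs are in the appendices.

# Part I. Background

# Chapter 2. Lazy Fine Tuning Framework

## 2.1 Preliminaries

On datapoint $i$, the learner chooses $w_i\in\mathbb R^d$, receives $(x_i,y_i)$ and pays $\ell(\langle x_i,w_i\rangle,y_i)$. It then computes a subgradient $g_i$ of this loss at $w_i$. Tasks come with side information $s$. Conditioning functions have the form $s\mapsto M\Phi(s)$, for a fixed feature map $\Phi$ into $\mathbb R^q$. Matrices carry the Frobenius norm.

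**Assumption 1 (Normalization).** *The loss is convex and $1$-Lipschitz in its first argument, and $\|x_i\|\le1$. Moreover $\|\Phi(s)\|\le1$, with equality at some $s^\circ$.*

Thus $\|g_i\|\le1$. The affine functions of [16] are covered by appending a constant feature and rescaling.

## 2.2 Lazy Methods

Fine tuning can be nested: a global model is tuned to a customer group, then to a customer, and so on. Fix a *shape* $\mathbf n=(n_1,\dots,n_k)$ and put $N_j=n_1\cdots n_j$, $N_0=1$ and $N=N_k$.

A *block* of level $0$ is one datapoint. A block of level $j$ consists of $n_j$ consecutive blocks of level $j-1$, its children. The whole sequence is the root, of level $k$. Each child $v$ of the root is preceded by side information $s_v$. We write $s(i)$ for the side information in force at datapoint $i$.

**Definition 2.1 (Lazy Method).** A lazy method gives each non-root block $v$ an offset $\theta_v\in\mathbb R^d$ before $v$ begins, and plays
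$$w_i=\sum_{v\ni i}\theta_v .$$
The offset of a child of the root may depend on everything observed so far. Any other offset may depend only on the position of $v$, the current side information, and the inputs and subgradients in the earlier siblings of $v$.

For shape $(n,T)$, an arbitrary transfer-learner chooses the starting point, and a within-task algorithm adds a correction computed from the current task. This is the translated form used in [5] and in [16, Algorithm 9]. The definition forbids the correction from reading the starting point itself, which could otherwise encode the whole past.

For shape $(nT)$, with the side information repeated at each datapoint, there is no restriction. This shape contains all aggressive methods.

## 2.3 The Parameter-Free Trade-Off

The regret against targets $(w_i^\star)$ is
$$\sum_i\big[\ell(\langle x_i,w_i\rangle,y_i)-\ell(\langle x_i,w_i^\star\rangle,y_i)\big]\ \le\ \sum_i\langle g_i,w_i-w_i^\star\rangle .$$
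The right side is the *linear regret*. Write $\mathrm{Reg}(M)$ for the regret against $w_i^\star=M\Phi(s(i))$, and define
$$\mathfrak R_{\mathbf n}(U,\epsilon)=\inf\ \sup_{\text{loss, data}}\ \sup_{\|M\|\le U}\mathrm{Reg}(M),\qquad \Lambda=\log\frac{U\sqrt N}{\epsilon}.$$
The infimum is over lazy methods of shape $\mathbf n$ that always satisfy $\mathrm{Reg}(0)\le\epsilon$. They may know $\mathbf n$, $U$ and $\epsilon$. A guarantee for all target sequences, such as [16, Theorems 4.3 and 4.4], bounds this quantity when its variance term is set to zero.

We take methods to be deterministic. Our lower bounds use linear losses, so they extend to the expected regret of randomized methods by averaging the offsets.

# Part II. Our Methods

# Chapter 3. Optimal Parameter-Free Lazy Fine Tuning

## 3.1 Within-Block Algorithm

A block sees the gradient sums of its children. These can be far larger than their typical size, and guarding against the worst case produces the rate $n\sqrt T$. However, a child with a large gradient sum has earned a large wealth. We let this wealth pay for the loss it causes one level up.

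A *profile* is a series $\phi(x)=\sum_\alpha a_\alpha x^\alpha$ that converges for all $x\ge0$, with $a_\alpha\ge0$ and exponents $\alpha\ge2$ in an arithmetic progression. Put
$$\chi(x)=\tfrac12x\phi'(x)-\phi(x),\qquad \mathcal D\phi(y)=\sup_{x\ge0}\Big\{\tfrac12y^2\phi''(x)-\chi(x)\Big\}.$$
Note that $\mathcal D\phi$ is nondecreasing. For $S$ in a Euclidean space and $m,h>0$, define
$$P(m,S)=m\,\phi\Big(\frac{\|S\|}{\sqrt m}\Big),\qquad 
\mathrm{Bet}_\phi(m,h,S)=\frac12\nabla P(m+h,S)+\frac12\int_0^1\nabla P(m+h\nu^2,S)\,d\nu .$$
Gradients are taken in $S$. We set $P(0,0)=0$ and $\mathrm{Bet}_\phi(0,h,0)=0$.

**Lemma 3.1 (One-Step Inequality).** *For every increment $G$,*
$$P(m+h,S+G)-P(m,S)\le\langle \mathrm{Bet}_\phi(m,h,S),G\rangle+h\,\mathcal D\phi\Big(\frac{\|G\|}{\sqrt h}\Big).$$

*Proof Sketch.* Differentiate $P$ along $(m+h\nu^2,S+\nu G)$. Convexity of $\chi$ bounds the discretization error by a linear function of $G$, which is included in the bet. See Appendix A.1. □

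At level $j$ we use the profile
$$\phi_j(x)=\sum_{p\ge2j}\frac{\lambda_j(x)^p}{p\,(p-j)\,p!},\qquad \lambda_j(x)=\tfrac12\,(j!\,x^2)^{1/j}.$$

**Lemma 3.2 (Each Level Pays for the Next).** *We have $\mathcal D\phi_1(1)\le\frac{27}8$, and $\mathcal D\phi_j\le\frac94\phi_{j-1}$ for all $j\ge2$.*

*Proof Sketch.* Apply the weighted AM–GM inequality term by term. See Appendix A.2. □

Up to polynomial factors, $\phi_1(x)$ grows like $e^{x^2/2}$ and $\phi_2(x)$ like $e^{x/\sqrt2}$. Growth of the second kind appeared in the first parameter-free algorithms [11, 15], where it was suboptimal. For a lazy transfer-learner it turns out to be optimal.

## 3.2 Learning the Conditioning Function

For a non-root block, put $G_v=-\sum_{i\in v}g_i$. For the root, put $G_{\rm root}=\sum_vG_v\Phi(s_v)^\top$, summing over its children.

> **Algorithm 1. Parameter-Free Fine Tuning, Optimal Lazy Version**
>
> **Input** the wealth per datapoint $\omega=\epsilon/N$.
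>
> **When** the $t$-th child $v$ of the root begins:
> - Let $S$ be the sum of $G_{v'}\Phi(s_{v'})^\top$ over its earlier siblings $v'$.
> - Set $M_t=\omega4^{-k}\,\mathrm{Bet}_{\phi_k}\big((t-1)N_{k-1},N_{k-1},S\big)$ and $\theta_v=M_t\Phi(s_v)$.
>
> **When** the $t$-th child $v$ of a block of level $j<k$ begins:
> - Let $S$ be the sum of $G_{v'}$ over its earlier siblings $v'$.
> - Set $\theta_v=\omega4^{-j}\,\mathrm{Bet}_{\phi_j}\big((t-1)N_{j-1},N_{j-1},S\big)$.

The method stores one running sum per level, and each bet is a scalar multiple of that sum. Given $\omega$, it does not need to know $n_k$.

For $a\ge0$, let $\Lambda_j(a)$ be the least integer $p\ge2j$ such that
$$e^p\ge4^{j+2}p^{(j+5)/2}a .$$
This function is nondecreasing, and $\Lambda_j(a)=\log a+O_j(\log\log a)$ as $a\to\infty$.

**Theorem 3.3 (Across-Tasks Regret Bound for Algorithm 1).** *Let Assumption 1 hold. Choose any matrix $u_{\rm root}=M$ and any vectors $u_v$ for the blocks of levels $1,\dots,k-1$. Let $w_i^\star$ be $M\Phi(s(i))$ plus the vectors $u_v$ of the blocks containing $i$. Then*
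$$\sum_i\langle g_i,w_i-w_i^\star\rangle\le\epsilon+\sum_{j=1}^k\ \sum_{v\text{ of level }j}\|u_v\|\sqrt{\frac{N_j}{j!}\bigg(2\Lambda_j\Big(\frac{\|u_v\|}{\omega\sqrt{N_j}}\Big)\bigg)^{j}} .$$
*In particular, for shape $(n,T)$, arbitrary task targets $w_t^\star$ and $r_t=\|w_t^\star-M\Phi(s_t)\|$, the regret is at most*
$$\epsilon+\sum_{t=1}^Tr_t\sqrt{2n\,\Lambda_1\Big(\frac{r_t\sqrt n\,T}{\epsilon}\Big)}+\|M\|\sqrt{2nT}\;\Lambda_2\Big(\frac{\|M\|\sqrt{nT}}\epsilon\Big).\tag{3.1}$$

*Proof Sketch.* Telescope Lemma 3.1 inside each block, cancel the error terms with Lemma 3.2, and pass to convex conjugates. See Appendix A.3. □

The first two terms of (3.1) correspond to term $A$ of [16, Theorem 4.4]. The last replaces its terms of order $n\sqrt T$.

# Chapter 4. The Price of Laziness

## 4.1 Fixed Depth

**Theorem 4.1 (Optimal Regret of Lazy Fine Tuning).** *Fix $k\ge1$. If $\Lambda\to\infty$ and $\Lambda/\min_jn_j\to0$, then, uniformly in $d\ge1$ and $\Phi$,*
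$$\mathfrak R_{\mathbf n}(U,\epsilon)=(1+o(1))\;U\sqrt{\frac{N\,(2\Lambda)^k}{k!}} .$$
*Algorithm 1 attains this value without knowing $U$. In particular,*
$$\mathfrak R_{(n,T)}\sim U\sqrt{2nT}\,\Lambda,\qquad\text{whereas}\qquad \mathfrak R_{(nT)}\sim U\sqrt{2nT\Lambda}.$$

*Proof Sketch.* We build random gradients on which every lazy method gains zero in expectation. A within-task learner is sensitive only to the marginal law of its own task, so the adversary may make the rare events of different tasks coincide. As the history becomes less likely, it can use rarer and larger task sums.

If $H_j(\lambda)$ is the gradient sum attainable at depth $j$ on an event of probability $e^{-\lambda}$, the construction asymptotically gives $H_j(\lambda)^2\ge2n_j\int_0^\lambda H_{j-1}^2$. Iterating from $H_0=1$ yields the formula. See Appendices B.1 and B.2. □

Laziness therefore costs a factor $\sqrt\Lambda$. For fixed $U$ and $\epsilon$, the two optima are asymptotically $U\sqrt{nT/2}\,\log(nT)$ and $U\sqrt{nT\log(nT)}$.

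The next statement removes the size conditions on $n$ and $T$.

**Proposition 4.2 (Two Levels, All Sizes).** *For all $n,T\ge1$ and $\Lambda\ge5$, up to absolute constants,*
$$\mathfrak R_{(n,T)}(U,\epsilon)\asymp U\sqrt{nT\,\min(n,\Lambda)\,\min(T,\Lambda)} .$$

*Proof Sketch.* One stage of the same construction gives the lower bound. For the upper bound, switch off any level with fewer than $\Lambda$ children. See Appendix B.3. □

So a rate of the previously known form $n\sqrt{T\Lambda}$ can be optimal only when $n=O(\Lambda)$.

## 4.2 Binary Hierarchies

At maximal depth the price is no longer logarithmic, and it can be computed exactly.

**Theorem 4.3 (No Parameter-Free Learning on Binary Hierarchies).** *Let $d\ge2$, $\mathbf n=(2,\dots,2)$ and $\eta=2\epsilon/N$. Then*
$$\mathfrak R_{\mathbf n}(U,\epsilon)=\begin{cases}\dfrac{U^2}{2\eta}+\dfrac{\eta N}2,&\eta\sqrt N\le U\le\eta N,\\[2mm] UN-\epsilon(N-1),&U\ge\eta N.\end{cases}$$
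*Online gradient descent with step size $\eta$ attains all these values simultaneously.*

*Proof Sketch.* Gradient descent is lazy for every shape. For the lower bound, the second half of each block is a random rotation of the first. See Appendix B.4. □

The first line is the textbook bound for gradient descent with a mistuned step size [16, Proposition 2.1]. At $U=2\epsilon$, every lazy method can be forced to regret $\epsilon(N+1)$, while an unrestricted method achieves $O(\epsilon\sqrt{N\log N})$.

# Chapter 5. The Advantage of Transferring the Wealth

## 5.1 Non-Statistical Setting

Return to $T$ tasks of $n$ datapoints. We now let the transfer-learner also choose a scalar $\beta_t$ that multiplies the within-task correction. For a coin-betting algorithm, this amounts to choosing its initial wealth. Both $M_t$ and $\beta_t$ stay frozen during the task.

Fix $\delta\in(0,1]$. Put $\kappa=1+5\delta$ and $\psi(x)=x^2+\delta\phi_1(x)$. For integers $1\le p\le\delta^2T/128$, define
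$$\eta_p=\sqrt{\frac{2p}{\kappa T}},\qquad \Psi_{t,p}(S)=\frac{\epsilon\,e^{-pt/T}}{2p(p+1)}\cosh\Big(\frac{\eta_p\|S\|}{\sqrt n}\Big).$$

> **Algorithm 2. Parameter-Free Fine Tuning with Wealth Transfer**
>
> **Initialize** $S_0=0$.
>
> **For** $t=1,\dots,T$:
> - Set $M_t=\sum_p\nabla\Psi_{t,p}(S_{t-1})$ and $\beta_t=\frac{\epsilon}{16T}+\sum_p\frac{\eta_p^2}2\Psi_{t,p}(S_{t-1})$.
> - For $i=1,\dots,n$, play $w_{t,i}=M_t\Phi(s_t)+\frac{\beta_t}n\,\mathrm{Bet}_\psi\big(i-1,1,-\sum_{i'<i}g_{t,i'}\big)$.
> - Set $G_t=-\sum_ig_{t,i}$ and $S_t=S_{t-1}+G_t\Phi(s_t)^\top$.

**Theorem 5.1 (Across-Tasks Regret Bound for Algorithm 2).** *Let Assumption 1 hold. Suppose that $M=0$ or $\Lambda_1(\|M\|\sqrt{nT}/\epsilon)\le\delta^2T/128$. With $r_t$ as in Theorem 3.3, the regret is at most*
$$\epsilon+\sum_{t=1}^Tr_t\sqrt{2n\,\Lambda_1\Big(\frac{r_t\sqrt n\,T}{\delta\epsilon}\Big)}+\|M\|\sqrt{2(1+5\delta)\,nT\,\Lambda_1\Big(\frac{\|M\|\sqrt{nT}}\epsilon\Big)} .\tag{5.1}$$

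*Proof Sketch.* The starting point pays for the first-order change of the potential. The scaled within-task learner pays for the remainder. See Appendix C. □

In the range of Theorem 4.1, let $\delta\to0$ slowly. The last term becomes $(1+o(1))U\sqrt{2nT\Lambda}$, which is optimal among all online methods. Once the wealth is transferred, updating after every datapoint gains nothing in this term at leading order.

## 5.2 Statistical Setting

Both algorithms admit the meta-learning conversion of [5, 16]. Draw $(\mu_t,s_t)$ independently from an environment $\rho$ and, given these, draw task $t$ from $\mu_t^n$. Let $\mathcal R_\mu$ be the risk of task $\mu$, with minimizer $w_\mu$. Choose $\hat t$ uniformly from $\{1,\dots,T\}$. Run the within-task algorithm on a fresh task $\mu$ with $M_{\hat t}$ (and $\beta_{\hat t}$), and let $\bar w$ be its average iterate.

**Corollary 5.2 (Transfer Risk Bound).** *The excess risk $\mathbb E[\mathcal R_\mu(\bar w)-\mathcal R_\mu(w_\mu)]$ is at most $1/(nT)$ times the expectation of (3.1) for Algorithm 1, or of (5.1) for Algorithm 2, with $w_t^\star=w_{\mu_t}$.*

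*Proof.* The parameters used on task $t$ are independent of that task. So the fresh run with $\hat t=t$ has the same law as the run on task $t$. Given $\mu_t$, the iterate $w_{t,i}$ is independent of the $i$-th datapoint. Jensen's inequality then bounds the excess risk by the expected regret divided by $nT$. □

The transfer term thus decays as $1/\sqrt{nT}$ up to logarithms, compared with $1/\sqrt T$ in [16, Theorem 4.6].

# Part III. Conclusions

# Chapter 6. Conclusions

A starting point does not carry everything that a parameter-free learner has learned. In the range of Theorem 4.1, adding a $j$-th level of lazy fine tuning multiplies the optimal regret by $\sqrt{2\Lambda/j}$. On a binary hierarchy, no improvement over constant-step gradient descent remains. With two levels, one more scalar repairs the loss.

Our lower bounds concern adversarial data and translated within-task algorithms. We have not determined whether the extra logarithm is also necessary for the statistical transfer risk.

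# Appendix A. Proofs of the Statements in Chapter 3

## A.1 Proof of Lemma 3.1

Let $y=\|G\|/\sqrt h$. If $m=0$ and $S=0$, taking $x=y$ in the definition of $\mathcal D\phi$ gives
$$\mathcal D\phi(y)\ge\sum_\alpha\Big(1+\frac{\alpha(\alpha-2)}2\Big)a_\alpha y^\alpha\ge\phi(y),$$
which is the claim. Now let $m>0$.

For $\alpha\ge2$, the function $\|S\|^\alpha$ is convex and $C^2$, with Hessian at most $\alpha(\alpha-1)\|S\|^{\alpha-2}I$. Termwise differentiation therefore gives two facts:

- The function $X(m,S):=-\partial_mP(m,S)=\chi(\|S\|/\sqrt m)$ is convex in $S$.
- We have $\nabla^2P(m,S)\preceq\phi''(\|S\|/\sqrt m)\,I$.

By the definition of $\mathcal D\phi$, at every point $(m',S')$ with $m'>0$,
$$\langle G,\nabla^2P(m',S')G\rangle\le2h\big[\mathcal D\phi(y)+X(m',S')\big].\tag{A.1}$$

Put $m_\nu=m+h\nu^2$, $f(\nu)=P(m_\nu,S+\nu G)$ and $a(\nu)=\nabla P(m_\nu,S)$. Fix $\nu$ and let $\xi(r)=X(m_\nu,S+rG)$. By (A.1),
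$$\begin{aligned}f'(\nu)&=-2h\nu\,\xi(\nu)+\langle a(\nu),G\rangle+\int_0^\nu\langle G,\nabla^2P(m_\nu,S+rG)G\rangle\,dr\\
&\le\langle a(\nu),G\rangle+2h\nu\,\mathcal D\phi(y)-2h\int_0^\nu\big(\xi(\nu)-\xi(r)\big)\,dr .\end{aligned}$$
Convexity gives $\xi(\nu)-\xi(r)\ge(\nu-r)\xi'(0)$. Also $a'(\nu)=-2h\nu\nabla X(m_\nu,S)$. Hence the last term is at most
$$-h\nu^2\xi'(0)=\tfrac\nu2\langle a'(\nu),G\rangle .$$
Integrate over $\nu\in[0,1]$. The lemma follows because
$$\int_0^1\Big(a(\nu)+\frac\nu2a'(\nu)\Big)d\nu=\frac12a(1)+\frac12\int_0^1a(\nu)\,d\nu=\mathrm{Bet}_\phi(m,h,S).\qquad\square$$

## A.2 Proof of Lemma 3.2

By continuity it suffices to consider $x>0$. Put $A=\lambda_j(x)$. For $j\ge2$ put $b=\lambda_{j-1}(y)$, and for $j=1$ put $y=b=1$. In both cases $y^2/x^2=jb^{j-1}/(2A^j)$. Since $A^p$ is proportional to $x^{2p/j}$,
$$\frac12y^2\phi_j''(x)=\sum_{p\ge2j}\frac{p-j/2}{j\,(p-j)\,p!}\,b^{j-1}A^{p-j},\qquad \chi(x)=\sum_{p\ge2j}\frac{A^p}{j\,p\,p!}.\tag{A.2}$$

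For $p\ge2j$, weighted AM–GM gives
$$b^{j-1}A^{p+1-j}\le\frac{j-1}p\,b^p+\frac{p+1-j}p\,A^p .$$
So the term of index $p+1$ in the first series of (A.2) is at most
$$\Big(1-\frac{j}{2(p+1)}\Big)\Big[\frac{j-1}j\cdot\frac{b^p}{p\,(p-j+1)\,p!}+\frac{A^p}{j\,p\,p!}\Big].$$
The $b^p$ part vanishes for $j=1$. For $j\ge2$ it is at most the term of index $p$ in $\phi_{j-1}(y)$. The $A^p$ part is cancelled by $\chi$, and at $p=2j$ the cancellation leaves a surplus of $A^{2j}/(4j(2j+1)!)$.

Only the term of index $2j$ in the first series remains. Subtract the surplus and maximize over $A^j$:
$$\frac{3\,b^{j-1}A^j}{2j\,(2j)!}-\frac{A^{2j}}{4j\,(2j+1)!}\le\frac{9(2j+1)}{4j\,(2j)!}\,b^{2j-2}.$$
For $j=1$ the right side is $27/8$. For $j\ge2$ it equals the first term of $\phi_{j-1}(y)$, which has index $2j-2$ and has not been used, multiplied by
$$\frac94\cdot\frac{(2j+1)(j-1)^2}{j^2(2j-1)}\le\frac94 .\qquad\square$$

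## A.3 Proof of Theorem 3.3

**A conjugate bound.** We first show that, for all $a,x\ge0$,
$$ax-4^{-j-1}\phi_j(x)\le a\sqrt{(2\Lambda_j(a))^j/j!}\,.\tag{A.3}$$
Let $p=\Lambda_j(a)$ and $x_0=\sqrt{(2p)^j/j!}$. Then $\lambda_j(x_0)=p$ and $x_0\le\sqrt2\,p^{j/2}$. Keep only the term of index $p$ in $\phi_j$, and use $p!\le e\,p^{p+1/2}e^{-p}$:
$$\frac{\phi_j(x_0)}{x_0}\ge\frac{e^p}{4p^{(j+5)/2}}\ge4^{j+1}a .$$
Since $\phi_j(x)/x$ increases, the left side of (A.3) is nonpositive for $x\ge x_0$. For $x\le x_0$ it is at most $ax_0$.

**The gain.** Define
$$W=-\sum_i\langle g_i,w_i\rangle=\sum_{v\ne\rm root}\langle\theta_v,G_v\rangle,\qquad F_j=\sum_{v\text{ of level }j}N_j\,\phi_j\Big(\frac{\|G_v\|}{\sqrt{N_j}}\Big)\quad(j\ge1),$$
and put $F_0=\frac32N$. Sum Lemma 3.1 over the children of each block of level $j$, and apply Lemma 3.2. At the root we also use
$$\langle M_t,G_v\Phi(s_v)^\top\rangle=\langle\theta_v,G_v\rangle,\qquad \|G_v\Phi(s_v)^\top\|\le\|G_v\| .$$
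The result is
$$\sum_{v\text{ of level }j-1}\langle\theta_v,G_v\rangle\ge\omega4^{-j}\Big(F_j-\frac94F_{j-1}\Big).$$
Sum over $j$. Since $\frac9{16}\omega F_0=\frac{27}{32}\epsilon$ and $1-\frac9{16}\ge\frac14$,
$$W\ge-\epsilon+\omega\sum_{j=1}^k4^{-j-1}F_j .$$

**The regret.** The linear regret equals $\sum_v\langle u_v,G_v\rangle-W$, where $v$ ranges over the blocks of levels $1,\dots,k$. Apart from $\epsilon$, a block of level $j$ therefore contributes at most
$$\omega N_j\big[ax-4^{-j-1}\phi_j(x)\big],\qquad a=\frac{\|u_v\|}{\omega\sqrt{N_j}},\quad x=\frac{\|G_v\|}{\sqrt{N_j}} .$$
Now apply (A.3). □

# Appendix B. Proofs of the Statements in Chapter 4

## B.1 Fair Sequences

All lower bounds use the side information $s^\circ$, the loss $\ell(\hat y,y)=-y\hat y$, labels $y_i=1$ and inputs $x_i=c_i$. Thus $g_i=-c_i$, and every offset is a function of the $c_i$ in the earlier siblings of its block.

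Put $G=\sum_ic_i$ and $W=\sum_i\langle c_i,w_i\rangle$. Taking $M=u\Phi(s^\circ)^\top$ shows that
$$\mathrm{Reg}(0)=-W,\qquad \sup_{\|M\|\le U}\mathrm{Reg}(M)=U\|G\|-W .$$

Call a finitely supported random sequence $(c_i)$ in the unit ball *fair* if, for every non-root block $v$,
$$\mathbb E[\,G_v\mid\text{the }c_i\text{ in the earlier siblings of }v\,]=0 .$$
Equivalently, $\mathbb E[G_vf]=0$ for every function $f$ of those siblings. Mixtures and orthogonal images of fair laws are therefore fair. For the empty shape, the root is one datapoint and every law is fair.

Events below may involve auxiliary randomness.

**Lemma B.1.** *For every fair sequence and every event $A$ of positive probability,*
$$\mathfrak R_{\mathbf n}(U,\epsilon)\ge U\,\mathbb E[\|G\|\mid A]-\epsilon\Big(\frac1{\mathbb P(A)}-1\Big).$$

*Proof.* Fairness gives $\mathbb EW=\sum_v\mathbb E\langle\theta_v,G_v\rangle=0$. Since $W\ge-\epsilon$, we get $\mathbb E[W\mid A]\le\epsilon(1/\mathbb P(A)-1)$. The worst-case regret is at least $\mathbb E[U\|G\|-W\mid A]$. □

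Now consider sequences with values $\pm1$, placed along a fixed unit vector. We use two quantities.

- $H_{\mathbf n}(\lambda)$ is the supremum of $\mathbb E[G\mid A]$ over fair $\pm1$ sequences and events with $\mathbb P(A)=e^{-\lambda}$. For the empty shape it equals $1$.
- $\gamma(m,\mu)\ge0$ is the largest conditional mean of a sum of $m$ independent uniform signs on an event of probability $e^{-\mu}$. It is attained by an upper tail event with randomized tie-breaking.

**Lemma B.2.** *Let $\mathbf n'=(n_1,\dots,n_{k-1})$, let $\mu>0$, and let $T_1+\dots+T_l=n_k$. Then*
$$H_{\mathbf n}\big((l+1)\mu\big)\ge\sum_{r=1}^lH_{\mathbf n'}(r\mu)\,\gamma(T_r,\mu).$$

*Proof.* For each $r$, take a fair $\pm1$ sequence $\xi^r$ of shape $\mathbf n'$ and an event $E_r$ of probability $e^{-r\mu}$. Let $Q_r$ and $Q_r'$ be the laws of $\xi^r$ given $E_r$ and given its complement. Let $h_r$ be the mean sum under $Q_r$.

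*Construction.* Draw independent uniform signs $\sigma_1,\dots,\sigma_{n_k}$. Split their indices into consecutive stages $I_1,\dots,I_l$ of lengths $T_1,\dots,T_l$. Let $C_r$ attain $\gamma(T_r,\mu)$ for the signs in $I_r$, using its own auxiliary randomness. Let $C_0$ be an independent event of probability $e^{-\mu}$. Put
$$A_r=C_0\cap\dots\cap C_{r-1},\qquad\text{so that}\qquad \mathbb P(A_r)=e^{-r\mu}.$$
For $t\in I_r$, draw $\zeta_t\sim Q_r$ and $\zeta_t'\sim Q_r'$ independently of everything else. Let $\xi_t=\zeta_t$ on $A_r$, and $\xi_t=\zeta_t'$ otherwise. The $t$-th child of the root is the sequence $\sigma_t\xi_t$.

*Fairness.* The event $A_r$ involves no sign from stage $r$ or later. So $\sigma_t$ is independent of the pair formed by $\xi_t$ and the earlier children. This proves the condition for the children of the root.

The conditions for blocks inside child $t$ involve only the marginal law of that child. Since $\mathbb P(A_r)=\mathbb P(E_r)$, the sequence $\xi_t$ has the law of $\xi^r$. The law of child $t$ is thus an equal mixture of the laws of $\xi^r$ and $-\xi^r$, which is fair.

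*Conditional mean.* On $A_{l+1}$ we have $\xi_t=\zeta_t$ for all $t$. By independence,
$$\mathbb E[G\mid A_{l+1}]=\sum_rh_r\,\mathbb E\Big[\sum_{t\in I_r}\sigma_t\;\Big|\;C_r\Big]=\sum_rh_r\,\gamma(T_r,\mu).$$
Take the supremum over the pairs $(\xi^r,E_r)$. □

## B.2 Proof of Theorem 4.1

**Upper bound.** Apply Theorem 3.3 with $u_v=0$ below the root. We have $\Lambda_k(e^\Lambda)\sim\Lambda$, and $\epsilon=U\sqrt N e^{-\Lambda}$ is negligible.

**Lower bound.** We use the moderate deviation theorem for uniform signs [3, Theorem 3.7.1]: if $x\to\infty$ and $x=o(\sqrt m)$, then
$$\log\mathbb P(\sigma_1+\dots+\sigma_m\ge x\sqrt m)\sim-x^2/2 .$$
Suppose $\mu\to\infty$ and $\mu=o(m)$. For each fixed $\delta\in(0,1)$, the sum then exceeds $(1-\delta)\sqrt{2m\mu}$ with probability at least $e^{-\mu}$, eventually. Hence
$$\gamma(m,\mu)\ge(1-o(1))\sqrt{2m\mu}.\tag{B.1}$$

We prove by induction on $j$ that, for every fixed $\alpha>0$,
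$$H_{(n_1,\dots,n_j)}(\alpha\Lambda)\ge(1-o(1))\sqrt{N_j(2\alpha\Lambda)^j/j!}\,.\tag{B.2}$$
For $j=0$ this says $1\ge1-o(1)$. For $j\ge1$, fix $l$ and put
$$\mu=\frac{\alpha\Lambda}{l+1},\qquad Z=\sum_{r=1}^lr^{j-1}\ge\frac{l^j}j .$$
Choose integers $T_r\sim n_jr^{j-1}/Z$ with sum $n_j$. Then $\mu=o(T_r)$. Lemma B.2, the induction hypothesis and (B.1) bound the left side of (B.2) from below by $1-o(1)$ times
$$\sum_{r=1}^l\sqrt{\frac{N_{j-1}(2r\mu)^{j-1}}{(j-1)!}}\sqrt{\frac{2\mu\,n_jr^{j-1}}Z}=\sqrt{\frac{N_j(2\mu)^jZ}{(j-1)!}}\ge\Big(\frac l{l+1}\Big)^{j/2}\sqrt{\frac{N_j(2\alpha\Lambda)^j}{j!}} .$$
As $l$ is arbitrary, (B.2) follows.

Finally, Lemma B.1 gives
$$\mathfrak R_{\mathbf n}(U,\epsilon)\ge UH_{\mathbf n}(\Lambda)-\epsilon e^\Lambda=UH_{\mathbf n}(\Lambda)-U\sqrt N .$$
Apply (B.2) with $j=k$ and $\alpha=1$. The term $U\sqrt N$ is negligible because $\Lambda\to\infty$. □

## B.3 Proof of Proposition 4.2

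**Lower bound.** Let $\mu\ge1$ be an integer and $l=\min(m,\mu)$. Among $m$ signs, take $l$ disjoint groups of size $\lfloor m/l\rfloor\ge m/(2l)$. Require every group sum to be positive, breaking ties with fair coins. This event has probability $2^{-l}\ge e^{-\mu}$, and independent thinning makes the probability exactly $e^{-\mu}$.

By Hölder's inequality, each group sum $Y$ has conditional mean
$$\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\sqrt{\frac m{6l}} .$$
Thus $\gamma(m,\mu)\ge\sqrt{m\min(m,\mu)/6}$.

Independent signs are fair, so $H_{(n)}(\mu)\ge\gamma(n,\mu)$. Lemma B.2 with one stage now gives
$$H_{(n,T)}(2\mu)\ge\tfrac16\sqrt{nT\min(n,\mu)\min(T,\mu)} .$$
Take $\mu=\lfloor\Lambda/4\rfloor\ge\Lambda/8$. Then $\epsilon e^{2\mu}\le U\sqrt{nT}\,e^{-\Lambda/2}\le U\sqrt{nT}/12$. Lemma B.1 gives the lower bound with constant $1/96$.

**Upper bound.** Note that $\epsilon\le U\sqrt{nT}$. There are four cases.

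- If $n,T\ge\Lambda$, use (3.1).
- If $n,T\le\Lambda$, predict zero. The regret is at most $UnT$.
- If $T\le\Lambda\le n$, run the depth-one Algorithm 1 separately on each task, with budget $\epsilon/T$. The regret is at most $\epsilon+UT\sqrt{2n\Lambda_1(\sqrt Te^\Lambda)}=O(UT\sqrt{n\Lambda})$.
- If $n\le\Lambda\le T$, make no within-task correction. Feed the average subgradient of each task to the depth-one Algorithm 1, with budget $\epsilon/n$. The regret is at most $\epsilon+Un\sqrt{2T\Lambda_1(\sqrt ne^\Lambda)}=O(Un\sqrt{T\Lambda})$.

All four methods are lazy and satisfy $\mathrm{Reg}(0)\le\epsilon$. □

## B.4 Proof of Theorem 4.3

**Upper bound.** Put $\Delta_i=-g_i\Phi(s(i))^\top$. Gradient descent on $M$ plays $w_i=\eta\sum_{i'<i}\Delta_{i'}\Phi(s(i))$. Each $i'<i$ lies in an earlier sibling of exactly one block containing $i$, so the method is lazy.

With $B=\|\sum_i\Delta_i\|\le N$, its gain is
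$$\frac\eta2\Big(B^2-\sum_i\|\Delta_i\|^2\Big)\ge\frac\eta2B^2-\epsilon .$$
Hence $\mathrm{Reg}(0)\le\epsilon$, and for $\|M\|\le U$,
$$\mathrm{Reg}(M)\le\epsilon+\max_{0\le B\le N}\Big(UB-\frac\eta2B^2\Big).\tag{B.3}$$
The maximum is attained at $B=\min(U/\eta,N)\in[\sqrt N,N]$ and gives the stated values.

**Lower bound.** Fix this $B$. Choose $\alpha\in[0,\pi/2]$ with $2+2\cos\alpha=B^{2/k}$. Identify a plane in $\mathbb R^d$ with $\mathbb C$. Let $z$ equal each of $e^{\pm\mathrm i\alpha}$ with probability $B^{-2/k}$, and $-1$ otherwise. Then $\mathbb Ez=0$, and $|1+z|=B^{1/k}$ with probability $2B^{-2/k}$.

Start from the one-term sequence $\xi=(1)$. Repeat $k$ times the step
$$\xi\ \longmapsto\ (\sigma\xi,\ \sigma z\xi),$$
with a fresh uniform sign $\sigma$ and a fresh copy of $z$.

The step preserves fairness. The sum of the first half has mean zero because of $\sigma$. The sum of the second half has mean zero given the first, because of $z$. The law of each half is a mixture of rotations of a fair law.

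The final sequence has $|G|=B$ with probability $2^k/B^2=N/B^2$. Lemma B.1 gives
$$\mathfrak R_{\mathbf n}(U,\epsilon)\ge UB-\epsilon\Big(\frac{B^2}N-1\Big),$$
which equals the right side of (B.3). □

# Appendix C. Proof of Theorem 5.1

**The within-task gain.** Put $y_t=\|G_t\|/\sqrt n$ and $\Delta_t=G_t\Phi(s_t)^\top$. Write the gain on task $t$ as
$$-\sum_i\langle g_{t,i},w_{t,i}\rangle=\langle M_t,\Delta_t\rangle+\beta_t\Gamma_t .$$
The operator $\mathcal D$ is subadditive and maps $x^2$ to $y^2$, so $\mathcal D\psi(1)\le1+\frac{27}8\delta$. Summing Lemma 3.1 over the task gives
$$\Gamma_t\ge y_t^2+\delta\phi_1(y_t)-1-\tfrac{27}8\delta .\tag{C.1}$$

Comparing coefficients shows that $\cosh y\le1+y^2/2+\phi_1(y)$. Also $y^2/2\le1+y^4/16\le1+\phi_1(y)$. Therefore $e^y\le4(1+\phi_1(y))$. Each $\eta=\eta_p$ is at most $\delta/8$, so
$$e^{\eta y_t}-1-\eta y_t\le\frac{\eta^2y_t^2}2+\eta^3e^{y_t}\le\frac{\eta^2}2\big(y_t^2+\delta+\delta\phi_1(y_t)\big)\le\frac{\eta^2}2(\Gamma_t+\kappa).\tag{C.2}$$

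**The potential.** We follow the argument of Pinelis [13]. The function $f(S)=\cosh(\eta\|S\|/\sqrt n)$ satisfies $\nabla^2f\preceq(\eta^2/n)f\,I$. It also satisfies $f(S+r\Delta_t)\le f(S)e^{r\eta y_t}$ for $r\ge0$. Taylor's formula with integral remainder gives
$$f(S+\Delta_t)\le f(S)+\langle\nabla f(S),\Delta_t\rangle+f(S)\big(e^{\eta y_t}-1-\eta y_t\big).$$
Combine this with (C.2) and $1+\kappa\eta_p^2/2\le e^{p/T}$:
$$\Psi_{t,p}(S_t)\le\Psi_{t-1,p}(S_{t-1})+\langle\nabla\Psi_{t,p}(S_{t-1}),\Delta_t\rangle+\frac{\eta_p^2}2\Psi_{t,p}(S_{t-1})\,\Gamma_t .$$
Sum over $p$ and $t$, using $\sum_p\Psi_{0,p}(0)\le\epsilon/2$. Apply (C.1) to the remaining part $\epsilon/(16T)$ of $\beta_t$, whose constant terms total at most $\frac{35}{128}\epsilon$. The total gain satisfies
$$W\ge-\epsilon+\frac{\delta\epsilon}{16T}\sum_t\phi_1(y_t)+\sum_p\Psi_{T,p}(S_T).$$

**The regret.** The regret is at most $\sum_tr_t\sqrt n\,y_t+\|M\|\|S_T\|-W$. Inequality (A.3), with $j=1$ and $a=r_t\sqrt n\,T/(\delta\epsilon)$, gives the sum over tasks in (5.1). This completes the case $M=0$.

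Otherwise put
$$a=\frac{\|M\|\sqrt{nT}}\epsilon,\qquad p=\Lambda_1(a),\qquad x=\frac{\|S_T\|}{\sqrt{nT}} .$$
By hypothesis, $p$ is one of the indices used by the algorithm, and
$$\|M\|\|S_T\|-\Psi_{T,p}(S_T)\le\epsilon\big(ax-E(x)\big),\qquad E(x)=\frac{e^{\sqrt{2p/\kappa}\,x-p}}{4p(p+1)} .$$
Let $x_0=\sqrt{2\kappa p}\le\sqrt{12p}$. Since $p\ge2$ and $e^p\ge64p^3a$, we have $E(x_0)\ge ax_0$. The ratio $E(x)/x$ increases for $x\ge x_0$. Hence $ax-E(x)\le ax_0$ for all $x\ge0$, and $\epsilon ax_0$ is the last term of (5.1). □
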